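\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Lower Bounds for Zeroth-Order Logconcave Sampling\\ from a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

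\begin{abstract}
We prove lower bounds for all samplers that see the target through exact
function values and a warm start through independent draws. For Gaussians in
$\R^d$ with condition number at most $\kappa$, a sampler with $m$ draws needs
$\Omega(d\min\{\sqrt\kappa,d/m\})$ queries, once $\kappa$ and $d/m$ exceed a
constant. For centered Gaussians, one draw and constant accuracy, we give an
algorithm that matches this up to a constant factor. It follows that uniform
sampling from a convex body needs $\Omega(d^2)$ membership queries, even
given a warm draw. We also show that the $\widetilde O(d^2\Lambda)$ bound of
Kook and Vempala, for logconcave targets with covariance at most $\Lambda I$
and a unit ball in the ground set, is optimal up to logarithms among one-draw
samplers for every $1/d\le\Lambda\le1$. In each case, a sampler with
asymptotically fewer queries cannot reduce the initial total variation error
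by any fixed amount.
\end{abstract}

\section{Introduction}

Consider a logconcave distribution $\pi\propto e^{-V}$ on $\R^d$ whose convex
potential is available through an evaluation oracle. An initial distribution
$\pi_0$ is \emph{$M$-warm} if $\D\pi_0/\D\pi\le M$. Under the normalization
\begin{equation}
B(0,1)\subset\{x:V(x)-\inf V\le10d\}\,,\tag{ground-set}\label{eq:ground}
\end{equation}
Kook and Vempala \cite{KV26} sample to constant accuracy from a $10$-warm
start with $\widetilde O(d^2\Lambda)$ queries, where
$\norm{\cov\pi}\le\Lambda$. The normalization forces $\Lambda\gtrsim1/d$, and
their gain over earlier work lies in the range $\Lambda<1$. By rescaling, they
obtain $\widetilde O(\kappa d)$ queries when
$\kappa^{-1}I\preceq\nabla^2V\preceq I$. We study how far these two bounds can
be improved:

\emph{How many evaluation queries does an arbitrary algorithm need before its
output is any closer to $\pi$ than the warm start was?}

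A \emph{sampler} knows the class of targets, queries $V$ adaptively, and sees
$\pi_0$ only through independent \emph{draws}. Its \emph{error} is
$\dtv(\law Y,\pi)$, where $Y$ is its output. Each of our hard warm starts will
satisfy
\[
\dtv(\pi_0,\pi)=\Delta_M:=\dtv\bigl(\Nor(0,M^{-2}),\Nor(0,1)\bigr)\,,
\]
so returning a draw unchanged has error $\Delta_M$. For reference,
$\Delta_{10}>0.79$. We begin with the well-conditioned setting.

\begin{thm}[Lower bound for well-conditioned distributions]\label{thm:gauss}
For every $M>1$ and $\delta>0$ there is $c>0$ such that the following holds
whenever $m\ge1$ and $Q:=\min\{\sqrt\kappa,d/m\}\ge1/c$. Every sampler that
uses at most $m$ draws and $c\,dQ$ evaluation queries in expectation has error
at least $\Delta_M-\delta$ for some $V(x)=\frac12x^\T Ax$ with
$\kappa^{-1}I\preceq A\preceq I$ and some $M$-warm centered Gaussian $\pi_0$.
This remains true if a query may ask for any linear functional of $A$.
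\end{thm}

Thus, for $\kappa\le d^2$ above a constant, at most a factor
$\widetilde O(\sqrt\kappa)$ can be removed from $\widetilde O(\kappa d)$, even
with $d/\sqrt\kappa$ draws. For centered Gaussians the whole factor can be
removed, logarithms included.

\begin{prop}[Matching upper bound for Gaussians]\label{prop:upper}
Let $V(x)=\frac12x^\T Ax$ with $\kappa^{-1}I\preceq A\preceq I$, let
$\chi^2(\pi_0\,\|\,\pi)\le100$, and let $0<\varepsilon\le1/2$. One draw and
$O(d\min\{\sqrt\kappa\log\frac1\varepsilon,d\})$ evaluation queries suffice to
return $Y$ with $\chi^2(\law Y\,\|\,\pi)\le\varepsilon$.
\end{prop}

So for centered Gaussians, one $10$-warm draw, and any fixed error in
$(0,3/4]$, the query complexity is $\Theta(d\min\{\sqrt\kappa,d\})$ once
$\kappa$ and $d$ exceed a universal constant. The same instances give a bound
for convex bodies.

\begin{cor}[Lower bound for uniform sampling]\label{cor:body}
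For every $M>1$ and $\delta>0$ there is $c>0$ such that the following holds
whenever $m\ge1$ and $Q:=\min\{R,d/m\}\ge1/c$. Every sampler that uses at most
$m$ draws and $c\,dQ$ membership queries in expectation has error at least
$\Delta_M-\delta$ for the uniform distribution on some centered ellipsoid $K$
with $B(0,1)\subset K\subset B(0,R)$ and some $M$-warm start. For $R=d$ and
$m=1$, the bound is $\Omega(d^2)$.
\end{cor}

For general logconcave targets with $\Lambda\ge1$, Liu, Peng, Stepin, and Tang
\cite{LPST26} have improved $d^2\Lambda$ to $d^2\sqrt\Lambda$ in total
variation. We show that no polynomial improvement is possible for
$\Lambda\le1$.

\begin{thm}[Optimality of the unified bound]\label{thm:cone}
For every $M>1$ and $\delta>0$ there is $c>0$ such that the following holds
whenever $d\ge1/c$ and $1/d\le\Lambda\le1$. Every sampler that uses one draw,
and at most $c\,d^2\Lambda/\log d$ evaluation queries in expectation, has
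error at least $\Delta_M-\delta$ for some logconcave $\pi$ satisfying
\eqref{eq:ground} and $\norm{\cov\pi}\le\Lambda$, and some $M$-warm start. The
target is a known spherical Gaussian restricted to an unknown polyhedron.
\end{thm}

The sampler analyzed in \cite{KV26} takes a second draw only after a failure,
whose probability can be made any small constant \cite{KV25}. Stopping it
there gives a one-draw sampler, so the upper and lower bounds hold in the same
model. Our results have three limitations: Theorem~\ref{thm:cone} is proved
for one draw only, Proposition~\ref{prop:upper} is for Gaussians only, and the
lower bounds do not address the dependence on $\varepsilon$.

To our knowledge, earlier lower bounds for well-conditioned sampling with exact
values were inherited from the gradient oracle and did not exceed the order of
$d$ \cite{CDL+23,ZS26a,ZS26b}. For convex bodies, Vempala \cite{Vem26} proved
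$\Omega(d^2/\log^2d)$ without a warm start; Corollary~\ref{cor:body} removes
the logarithms and allows one. For \emph{optimization} from exact values,
strong lower bounds were found recently \cite{Ker26,ZZQL26,DDL+26}.

These superlinear bounds do not directly apply to warm starts. They rest on
the difficulty of finding a good point, and a warm draw is already a typical
point of the target. We show instead that it is hard to find a typical point
\emph{away from the span of the draws}. The next lemma turns this into a
sampling error.

\begin{lem}\label{lem:main}
For every $M>1$ and $\delta>0$ there is $\eta>0$ with the following property.
Let a random index $\omega$ determine a target
$\pi_\omega\propto e^{-V_\omega}$, a set $G_\omega\subset\R^d$, and a linear
map $\Phi=\Phi_\omega:\R^d\to\R^r$ that pushes $\pi_\omega$ to $\Nor(0,I_r)$.
Let $\mathcal A$ be a set of indices, and let $1\le m\le\eta r$. Let $Y$ be the
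output of a sampler whose $m$ draws $X_1,\dots,X_m$ come from $\pi_\omega$
itself. Suppose that $\P(\omega\notin\mathcal A)\le\eta$, that
$\E\,\pi_\omega(G_\omega^c)\le\eta$, and that
\begin{equation}
\P\Bigl(Y\in G_\omega\ \text{ and }\
\dist^2\bigl(\Phi Y,\spn\{\Phi X_1,\dots,\Phi X_m\}\bigr)>\eta r\Bigr)\le\eta\,.
\tag{span}\label{eq:span}
\end{equation}
Then for some $\omega\in\mathcal A$ and some unit $u\in\R^r$, the sampler has
error at least $\Delta_M-\delta$ from the $M$-warm start
\[
\pi_{\omega,u}(\D x):=M\exp\Bigl(-\tfrac{M^2-1}{2}\inner{u,\Phi x}^2\Bigr)\,
\pi_\omega(\D x)\,.
\]
\end{lem}

\paragraph{Technical ideas.}
The warm start $\pi_{\omega,u}$ squeezes the target in one hidden direction.
The oracle does not depend on $u$, and $m\ll r$ draws cannot detect it. Every
combination of the draws that has typical length is squeezed in the same way,
however the sampler chooses it. Zhou and Suzuki \cite[\S7]{ZS26b} used a hidden
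reweighting direction for one draw, gradient queries, and $\kappa=2$.
Lemma~\ref{lem:main} allows linearly many draws and retains the entire initial
error.

For Theorem~\ref{thm:gauss}, $A$ is a Wishart matrix, as in the matrix--vector
lower bounds of \cite{BHSW20,CDL+23}, and $\Phi$ records the directions of
largest variance. Given exact draws, $A$ is again Wishart after a change of
coordinates that fixes the orthogonal complement of the draws. Leaving their
span is therefore a cold-start problem. We control it with an estimate of Dorn
et al.\ \cite{DDL+26} on the posterior mean of $A^{-1}$, which they developed
for optimization.

For Theorem~\ref{thm:cone}, the support is a cone with
$k\approx d\sqrt\Lambda$ random facets. All typical points have nearly the same
length and nearly the same inner product with the sum of the normals. To move
far while preserving both, a sampler must learn about $k^2$ bits. We count them
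using product partitions, as in \cite{RV08,Vem26}. An aggregate of hidden
normals also drives the optimization bound of \cite{Ker26}.

\paragraph{Preliminaries.}
Samplers are measurable and computationally unrestricted. Bounds on their
expected cost are required for every target in the class and every $M$-warm
start. Stopping a sampler once it exceeds $1/\delta$ times either bound changes
its output law by at most $2\delta$ in total variation. After adjusting
$\delta$ and $c$, we may thus assume that it receives all $m$ draws at the
start, makes at most $N$ queries on every run, and produces an output whatever
the answers are.

We use two standard facts. First, the singular values of an $a\times b$
standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+s$ of $\sqrt a$ with
probability at least $1-2e^{-s^2/2}$ \cite{DS01}. Second, an $\alpha$-strongly
logconcave measure, possibly supported on a convex set, has Poincar\'e constant
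at most $1/\alpha$, and its marginals are $\alpha$-strongly logconcave
\cite{BL76}.

\section{Hard warm starts via a hidden direction}

Here we prove Lemma~\ref{lem:main}. Write $o(1)$ for quantities that tend to
$0$ as $\eta\to0$ with $M$ fixed, and note that $r\ge1/\eta$. Let $\P$ denote
the experiment in the lemma. In a second experiment $\Q$, we pick $u$ uniformly
from the unit sphere, independently of $\omega$, and take the draws from
$\pi_{\omega,u}$. Let $X$ be the matrix of draws and $Z=\Phi X\in\R^{r\times m}$.

\paragraph{The draws hide the direction.}
Fix $\omega$ and put $L_u=\D\pi_{\omega,u}/\D\pi_\omega$. A two-dimensional
Gaussian integral gives
\[
\int L_uL_{u'}\,\D\pi_\omega=\bigl(1-(1-M^{-2})^2\inner{u,u'}^2\bigr)^{-1/2}
\le\bigl(1-\inner{u,u'}^2\bigr)^{-1}\,.
\]
For independent uniform $u,u'$, the variable $1-\inner{u,u'}^2$ has law
$\mathrm{Beta}(\frac{r-1}2,\frac12)$. Therefore
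\[
1+\chi^2(\Q_{X|\omega}\,\|\,\P_{X|\omega})
\le\E\bigl(1-\inner{u,u'}^2\bigr)^{-m}
=\prod_{i=1}^m\frac{r-2i}{r-1-2i}\le\exp\frac{m}{r-1-2m}=1+o(1)\,.
\]
Given $(\omega,X)$, the output is independent of $u$ and has the same law in
both experiments. So the two laws of $(\omega,X,Y)$ are $o(1)$-close in total
variation.

Write $\Phi Y=v+e$, with $v$ in the column space $\mathcal Z$ of $Z$ and
$e\perp\mathcal Z$. Under $\P$, the matrix $Z$ is standard Gaussian. Together
with \eqref{eq:span}, this shows that with probability $1-o(1)$ under $\P$, and
hence under $\Q$,
\begin{equation}
Z^\T Z\succeq(1-2\eta^{1/4})^2\,rI_m\,,\qquad\text{and}\qquad
\norm e^2\le\eta r\ \text{ if }Y\in G_\omega\,.\label{eq:good}
\end{equation}

\paragraph{The output inherits the bias.}
Work under $\Q$ and condition on $(\omega,X,Y)$ satisfying \eqref{eq:good},
$Y\in G_\omega$, and $\norm{\Phi Y}\le(1+\eta^{1/4})\sqrt r$. The density of $u$
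on the sphere is proportional to $\exp(-\frac{M^2-1}2\norm{Z^\T u}^2)$. It is
invariant under rotations of $\mathcal Z^\perp$, so
\[
\E\inner{u,e}^2\le\frac{\norm e^2}{r-m}=o(1)\,.
\]
The projection $x$ of $\sqrt r\,u$ onto $\mathcal Z$ has density proportional to
\[
\Bigl(1-\frac{\norm x^2}r\Bigr)_+^{(r-m-2)/2}
\exp\Bigl(-\frac{M^2-1}{2r}\norm{Z^\T x}^2\Bigr)\,.
\]
This density is even and $\sigma^{-2}$-strongly logconcave, where
\[
\sigma^{-2}=\frac{r-m-2}r+(M^2-1)(1-2\eta^{1/4})^2=M^2-o(1)\,.
\]
Each one-dimensional marginal is therefore $\Nor(0,\sigma^2)$ reweighted by an
even logconcave function. Such a weight is nonincreasing on $[0,\infty)$, so
the tails of the marginal are at most those of $\Nor(0,\sigma^2)$. Now
$\inner{u,v}=\inner{x,v/\sqrt r}$ and $\norm v\le(1+o(1))\sqrt r$. Hence, for
fixed $t>0$ and $\zeta\sim\Nor(0,1)$,
\begin{equation}
\Q\bigl(|\inner{u,\Phi Y}|>t\bigm|\omega,X,Y\bigr)\le\P(|\zeta|>Mt)+o(1)\,.
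\label{eq:tail}
\end{equation}

\paragraph{A distinguishing set.}
Let $t>0$ be the point where the densities of $\Nor(0,M^{-2})$ and $\Nor(0,1)$
cross, so that $\Delta_M=\P(|\zeta|>t)-\P(|\zeta|>Mt)$. Define
\[
E_{\omega,u}:=\bigl\{y\in G_\omega:\ \norm{\Phi y}\le(1+\eta^{1/4})\sqrt r,\ \
|\inner{u,\Phi y}|>t\bigr\}\,.
\]
Since $\Phi$ pushes $\pi_\omega$ to $\Nor(0,I_r)$, we have
$\E\,\pi_\omega(E_{\omega,u})\ge\P(|\zeta|>t)-o(1)$. By \eqref{eq:good} and
\eqref{eq:tail}, $\Q(Y\in E_{\omega,u})\le\P(|\zeta|>Mt)+o(1)$. The error
averaged over $(\omega,u)$ is thus at least $\Delta_M-o(1)$. Indices outside
$\mathcal A$ contribute at most $\eta$ to this average, and the lemma
follows.\qed

\section{Tight complexity for Gaussians via Wishart matrices}

For an integer $k\ge4$, put $n=d+1+k$. Let $\mathcal W_k$ be the law of
$A=\Xi\Xi^\T$, where $\Xi$ is a $d\times n$ standard Gaussian matrix. Its
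density on positive definite matrices is proportional to
\[
f(A)=(\det A)^{k/2}e^{-\tr A/2}\,.
\]
We have $\E A=nI$, $\E A^{-1}=I/k$, and $1/(A^{-1})_{ii}\sim\chi^2_{k+2}$. A
\emph{slice} is a nonempty intersection of the positive definite cone with an
affine space of symmetric matrices, of dimension $p\ge1$.

\paragraph{What linear measurements reveal.}
The next two lemmas are due to Dorn et al.\ \cite[Theorem~A.1 and \S4]{DDL+26},
up to the form of the second. We prove them in our normalization to keep the
paper self-contained. For the first, we use the $L^2$ method behind
matrix-valued Brascamp--Lieb inequalities \cite{CE19}.

\begin{lem}\label{lem:slice}
Let $A$ have density proportional to $f$ on a slice of dimension $p$. Put
$\bar A=\E A$ and $\bar\Sigma=\E A^{-1}$. Then
$k\tr(\bar\Sigma\bar A)=kd+2p$ and $k\bar\Sigma\preceq n\bar A^{-1}$.
\end{lem}

\begin{proof}
Extended by zero, $f$ is $C^1$ and decays exponentially. The vector field
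$A-\bar A$ is tangent to the slice and has divergence $p$. Integration by parts
gives $p+\E\inner{A-\bar A,\frac k2A^{-1}-\frac12I}=0$, which is the identity.

For the inequality, parametrize the slice as $A=A_0+\sum_{j\le p}t_jH_j$. The
sublevel sets of $-\log f$ exhaust it by smooth bounded convex domains
$\Omega$. By dominated convergence it suffices to treat one such $\Omega$, with
$f$ normalized so that $\int_\Omega f=1$. Put
\[
g=fA\,,\qquad\inner{a,b}_g=a^\T gb\,,\qquad
\Gamma_j=g^{-1}\partial_jg=A^{-1}H_j+(\partial_j\log f)I\,,\qquad
D_j=\partial_j+\Gamma_j\,.
\]
Then $\partial_j\inner{a,b}_g=\inner{D_ja,b}_g+\inner{a,\partial_jb}_g$.

Fix $u\in\R^d$ and let $F=A^{-1}u-\bar A^{-1}u$. We have $\int gF=0$ and
\[
J:=\int\norm F_g^2=u^\T(\bar\Sigma-\bar A^{-1})u\,.
\]
By Lax--Milgram, there is a weak solution $\Psi:\Omega\to\R^d$ of
$-\sum_jD_j\Psi_j=F$ with zero normal derivative, where subscripts on $\Psi$
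denote partial derivatives. The equation reads
$-\Delta\Psi=F+\sum_j\Gamma_j\Psi_j$, so regularity for the scalar Neumann
problem makes $\Psi$ smooth up to the boundary. Let $z=\sum_jH_j\Psi_j$.
Integrating by parts and using $\partial_lF=-A^{-1}H_lA^{-1}u$, we get
\begin{equation}
J=\int\sum_l\inner{\Psi_l,\partial_lF}_g=-\int f\,z^\T A^{-1}u
\le(u^\T\bar\Sigma u)^{1/2}\Bigl(\int f\,z^\T A^{-1}z\Bigr)^{1/2}\,.
\label{eq:cs}
\end{equation}
Now substitute
$\partial_lF=-\sum_j(D_j\Psi_{jl}+(\partial_l\Gamma_j)\Psi_j)$ instead, and
integrate by parts once more. With $\nu$ the outer normal,
\[
J=\int\sum_{j,l}\norm{\Psi_{jl}}_g^2
-\int_{\partial\Omega}\sum_{j,l}\nu_j\inner{\Psi_{jl},\Psi_l}_g
-\int\sum_{j,l}\inner{(\partial_l\Gamma_j)\Psi_j,\Psi_l}_g\,.
\]
Let $\Psi^a$ be the coordinates of $\Psi$. Differentiating the Neumann
condition tangentially shows that the boundary term, with its sign, equals
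$\int_{\partial\Omega}\sum_{a,b}g_{ab}\,\mathrm{II}(\nabla\Psi^a,\nabla\Psi^b)$.
It is nonnegative because $g$ and the second fundamental form $\mathrm{II}$ are
positive semidefinite. Moreover,
\[
-\partial_l\Gamma_j=A^{-1}H_lA^{-1}H_j+\tfrac k2\tr(A^{-1}H_lA^{-1}H_j)\,I\,.
\]
It follows that
\[
J\ge\int f\,\Bigl(z^\T A^{-1}z+\frac k2\sum_{a,b,c}\Theta_{abc}^2\Bigr)\,,\qquad
\Theta_{abc}:=\sum_j(A^{-1/2}H_jA^{-1/2})_{ab}\,(A^{1/2}\Psi_j)_c\,.
\]
The tensor $\Theta$ is symmetric in $a,b$, and
$(A^{-1/2}z)_a=\sum_b\Theta_{abb}$. So for a unit vector $e$, the number
$\inner{e,A^{-1/2}z}$ is the inner product of $\Theta$ with the tensor
$\frac12(e_aI_{bc}+e_bI_{ac})$, whose squared norm is $\frac{d+1}2$. Hence
$z^\T A^{-1}z\le\frac{d+1}2\sum\Theta_{abc}^2$, and
$J\ge\frac n{d+1}\int f\,z^\T A^{-1}z$. With \eqref{eq:cs}, this gives
$J\le\frac{d+1}n\,u^\T\bar\Sigma u$, which rearranges to the claim.
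\end{proof}

\begin{lem}\label{lem:posterior}
Let $A\sim\mathcal W_k$, and let $\tau$ be the transcript of $N<d(d+1)/2$
adaptive linear measurements of $A$. Then
$\E\norm{\E[A^{-1}\mid\tau]}\le\frac2k(1+\frac{4N}n)$.
\end{lem}

\begin{proof}
Fix the random seed. By Jensen's inequality, extra information only increases
the left side, so we may assume that there are exactly $N$ measurement matrices
and that they are orthonormal. Complete them to an orthonormal basis that
depends only on $\tau$. The map from $A$ to its coordinates in this adaptive
basis preserves Lebesgue measure, by Fubini's theorem applied one coordinate at
a time. Given $\tau$, the matrix $A$ thus has density proportional to $f$ on a
slice of dimension $d(d+1)/2-N$.

Let $\bar A,\bar\Sigma$ be the conditional means of $A,A^{-1}$. Let $\mu_i$ be
the eigenvalues of $k\bar\Sigma$, and let $a_i$ be the diagonal entries of
$\bar A/n$ in a corresponding eigenbasis. Lemma~\ref{lem:slice} gives
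$\mu_ia_i\le1$ and $\sum_i\mu_ia_i=d-2N/n$. Since
$\E\sum_i\mu_i=\E\sum_ia_i=d$,
\[
\E\sum_i(\sqrt{\mu_i}-\sqrt{a_i})^2=2d-2\,\E\sum_i\sqrt{\mu_ia_i}
\le2d-2\,\E\sum_i\mu_ia_i=\frac{4N}n\,.
\]
For each $i$, either $\mu_i\le1$ or $a_i\le1$. So
$\mu_i\le2+2(\sqrt{\mu_i}-\sqrt{a_i})^2$, and $\E\max_i\mu_i\le2+8N/n$.
\end{proof}

\paragraph{Lower bound from a warm start.}
We first check that the target has many directions of nearly maximal variance.

\begin{lem}\label{lem:spectrum}
Let $480\le k<d/3$ and $r=\lfloor k/240\rfloor$. With probability $1-O(1/k)$,
the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $A\sim\mathcal W_k$ satisfy
\[
\lambda_1\ge\frac{k^2}{60d}\,,\qquad\lambda_r\le\frac{12k^2}d\,,\qquad
\lambda_d\le9d\,.
\]
\end{lem}

\begin{proof}
Since $n\le2d$, the last bound follows from the singular value estimate in the
Preliminaries. For the first, \cite[Proposition~10.4]{HMT11} gives
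$\P(\lambda_1^{-1/2}\ge\frac{e\sqrt n}{k+2}\,s)\le s^{-(k+1)}$ for $s\ge1$; take
$s=2$.

Each $(A^{-1})_{ii}$ has mean $1/k$ and relative variance $2/(k-2)$, so the
relative variance of $\tr A^{-1}$ is at most $2/(k-2)$. The same argument
applies to the leading principal submatrix $A'$ of size $d-3k$, with $4k$ in
place of $k$. By Chebyshev's inequality, $\tr A^{-1}\ge\frac{5d}{6k}$ and
$\tr A'^{-1}\le\frac d{3k}$ with probability $1-O(1/k)$. Interlacing gives
$\sum_{j>3k}\lambda_j^{-1}\le\tr A'^{-1}$. Therefore
\[
\frac d{2k}\le\sum_{j\le3k}\frac1{\lambda_j}
\le\frac r{\lambda_1}+\frac{3k}{\lambda_r}\le\frac d{4k}+\frac{3k}{\lambda_r}\,,
\]
which gives the middle bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $\eta<1$ from Lemma~\ref{lem:main}. Let $k=\lceil C_1d/Q\rceil$, where
$C_1\ge480/\eta$ is a large constant, and let $r=\lfloor k/240\rfloor\ge k/480$.
Since $d/Q\ge m$, we have $m\le\eta r$. Also $k\le2C_1d/Q\le2C_1cd<d/3$ for
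small $c$.

Let $\omega=A\sim\mathcal W_k$ and $\pi_A=\Nor(0,A^{-1})$, and let $\mathcal A$
be the event in Lemma~\ref{lem:spectrum}. As $540d^2/k^2\le\kappa$, on
$\mathcal A$ the spectrum of $A/(9d)$ lies in $[\kappa^{-1},1]$. A fixed
rescaling of $\R^d$ thus puts these targets in the required class. With $v_i$
the eigenvectors of $A$, set
\[
\Phi x=\bigl(\sqrt{\lambda_i}\,\inner{v_i,x}\bigr)_{i\le r}\,,\qquad
G=\Bigl\{y:\norm y^2\le\frac d{\eta k}\Bigr\}\,.
\]
Markov's inequality gives $\E\,\pi_A(G^c)\le\eta$. It remains to verify
\eqref{eq:span}.

Condition on the matrix $X$ of $m$ exact draws, and put $S=I+XX^\T$. The
conditional density of $A$ is proportional to $(\det A)^{(k+m)/2}e^{-\tr(SA)/2}$.
Hence, given $X$,
\[
\widetilde A:=S^{1/2}AS^{1/2}\sim\mathcal W_{k+m}\,.
\]
Every query, including $V(x)=\frac12\inner{xx^\T,A}$, is a linear measurement
of $\widetilde A$. Let $w$ be the component of $Y$ orthogonal to the draws. Then
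$S^{1/2}w=w$, so $w^\T A^{-1}w=w^\T\widetilde A^{-1}w$. Both $w$ and the event
$Y\in G$ are determined by $X$, the seed, and the transcript. By
Lemma~\ref{lem:posterior},
\[
\E\bigl[\mathbf 1_{Y\in G}\;w^\T A^{-1}w\bigr]
\le\frac d{\eta k}\cdot\frac2k\Bigl(1+\frac{4N}d\Bigr)\,.
\]
On $\mathcal A$, the squared distance in \eqref{eq:span} is at most
\[
\norm{\Phi w}^2\le\lambda_r^2\,w^\T A^{-1}w\le\frac{144k^4}{d^2}\,w^\T A^{-1}w\,.
\]
By Markov's inequality and $N\le c\,dQ$, the probability in \eqref{eq:span} is
at most
\[
\P(A\notin\mathcal A)+O(\eta^{-2})\Bigl(\frac kd+\frac{Nk}{d^2}\Bigr)
\le O(1/C_1)+O(C_1c/\eta^2)\,.
\]
Choose $C_1$ large and then $c$ small, so that this is at most $\eta$.
Lemma~\ref{lem:main} now applies, and each $\pi_{A,u}$ is a centered Gaussian.
\end{proof}

\paragraph{Uniform sampling.}
For Corollary~\ref{cor:body}, take $\kappa=R^2$ and $K=\{x:x^\T Ax\le1\}$. Let
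$F_d$ be the distribution function of $\chi_d^2$. The radial map
\[
x\mapsto\frac{F_d(x^\T Ax)^{1/d}}{\sqrt{x^\T Ax}}\;x
\]
is a bijection from $\R^d$ onto the interior of $K$. It pushes
$\Nor(0,A^{-1})$ to the uniform distribution and preserves warmness. One
evaluation of $V$ computes the map, computes its inverse, or answers a
membership query. A uniform sampler with $N$ queries therefore yields a Gaussian
sampler with $N+m+1$ queries and no larger error; outputs outside the interior
of $K$ are sent to $0$. Since $m+1\le2d/Q$, the corollary follows from
Theorem~\ref{thm:gauss} after decreasing $c$.\qed

\paragraph{Matching upper bound.}
We apply Chebyshev acceleration to a triangular splitting, as Fox and Parker
\cite{FP17} do for the Gibbs sampler. The splitting lets us generate the noise
exactly. A random rotation bounds the triangular factor without a loss of
$\log d$; random reordering plays a similar role in \cite{OZ17}.

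\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Each value $x^\T Ay=V(x+y)-V(x)-V(y)$ costs three queries. If
$\sqrt\kappa\log(1000/\varepsilon)\ge d$, we read all of $A$ and sample exactly.
So assume the opposite, which implies $d\ge3$ and $e^{-d}\le\varepsilon/1000$.

Rotate the coordinates by a Haar-random element of $SO(d)$. In the new
coordinates write $A=L+L^\T$, with $L$ lower triangular. For fixed unit $x,y$,
we have $y^\T Lx=\inner{H,A}$, where $H$ is the lower triangular part of $yx^\T$
with its diagonal halved. Since $\norm H_{\mathrm F}\le1$, this is a
$2$-Lipschitz function of the rotation, and its mean
$\frac{\tr A}{2d}\inner{x,y}$ is at most $\frac12$. By concentration on $SO(d)$
\cite[Theorem~5.17]{Mec19}, it exceeds $\frac12+s$ with probability
$e^{-\Omega(ds^2)}$. A union bound over two $\frac14$-nets of size $9^d$ gives
$\norm L\le C_0$ with probability at least $1-e^{-d}$, for a universal
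$C_0\ge1$.

Put $P=I+L$. Each coordinate of $Lx$ or $L^\T x$ is one value of the bilinear
form. So multiplying by $L$ or $L^\T$ costs $O(d)$ queries, and so does applying
$P^{-1}$ or $P^{-\T}$ by substitution. In the variable $z=P^\T x/\sqrt2$, the
target has precision matrix $W=2P^{-1}AP^{-\T}$. From
$PP^\T-2A=(I-L)(I-L)^\T$ we obtain
\[
I-W=UU^\T\,,\qquad U:=P^{-1}(I-L)\,.
\]
Thus $0\prec W\preceq I$ always. When $\norm L\le C_0$, we also have
$W\succeq\gamma I$ for $\gamma=2/(\kappa(1+C_0)^2)\le\frac12$.

With $T_\ell$ the Chebyshev polynomial of degree $\ell$, let
\[
p(\lambda)=T_\ell\Bigl(\frac{1+\gamma-2\lambda}{1-\gamma}\Bigr)\Big/
T_\ell\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)\,.
\]
Then $p(0)=1$, $p\ge1$ on $(-\infty,0]$, $|p|\le1$ on $[0,1]$, and
$|p|\le2e^{-2\ell\sqrt\gamma}$ on $[\gamma,1]$. So $(1-p^2)/\lambda$ is a
polynomial that is nonnegative on $(-\infty,1]$. By the classical
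Markov--Luk\'acs representation on a half-line, it equals
$p_0^2+(1-\lambda)p_1^2$ for real polynomials $p_0,p_1$ of degree at most
$\ell$. From the draw $z$ and independent $\xi_0,\xi_1\sim\Nor(0,I)$, compute
\[
z'=p(W)\,z+p_0(W)\,\xi_0+p_1(W)\,U\xi_1\,,
\]
and return it in the original coordinates. This costs $O(d\ell)$ queries.

The added noise has covariance $(I-p(W)^2)W^{-1}$. After whitening, the step is
a product of Mehler kernels whose correlations are the eigenvalues of $p(W)$.
By the Hermite expansion, it preserves $\pi$ and multiplies the
$\chi^2$-divergence by at most $\norm{p(W)}^2\le1$. Averaging over the rotation
and using convexity,
\[
\chi^2(\law Y\,\|\,\pi)\le100\,\bigl(4e^{-4\ell\sqrt\gamma}+e^{-d}\bigr)
\le\varepsilon
\]
for some $\ell=O(\sqrt\kappa\log\frac1\varepsilon)$.
\end{proof}

\section{Optimality of the unified bound via random cones}

We turn to Theorem~\ref{thm:cone}. In this section $n=d-1$ and
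$k=\lfloor d\sqrt\Lambda/2\rfloor$. The notation $o(\cdot)$ refers to $c\to0$,
uniformly in $d$ and $\Lambda$, and ``with high probability'' means with
probability $1-o(1)$. The hypotheses give $k\to\infty$ and
$N\log(k+1)=o(k^2)$.

\paragraph{The targets.}
For $a=(a_1,\dots,a_k)\in(\R^n)^k$ and $x=(y,t)\in\R^n\times\R$, let
\[
V_a(x)=\tfrac12\norm x^2+kt\quad\text{if }t\ge0\text{ and }\inner{a_i,y}\le t
\text{ for all }i\,,\qquad V_a(x)=\infty\quad\text{otherwise}\,.
\]
The target $\pi_a\propto e^{-V_a}$ has Poincar\'e constant at most $1$, and
$\inf V_a=0$. Let $\mathcal A=\{a:\max_i\norm{a_i}\le2\}$ and
$\rho=\Lambda^{-1/2}\le\sqrt d$. For $a\in\mathcal A$, the ball of radius $\rho$
about $(0,3\rho)$ lies in the cone, and on it $V_a\le8\rho^2+4k\rho\le10d$. The
fixed map $x\mapsto(x-(0,3\rho))/\rho$ therefore gives \eqref{eq:ground} and
covariance at most $\Lambda I$. We keep the unscaled coordinates below.

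Choose $(a,X)$ with joint density proportional to
$e^{-V_a(X)}\prod_ie^{-n\norm{a_i}^2/2}$, and let $\omega=a$. Given $a$, the
point $X$ is an exact draw from $\pi_a$. Let $\Phi(y,t)$ be the projection of
$y$ onto $\spn\{a_i\}^\perp$, in orthonormal coordinates. It pushes $\pi_a$ to
$\Nor(0,I_r)$ with $r=n-k\ge d/2-1$.

Put $s=\sum_ia_i$. Let $G_a$ be the set of points $(y,t)$ at which both
$\norm y$ and $\inner{s/\norm s,y}$ are within $k^{1/4}$ of their means under
$\pi_a$. Both functions are $1$-Lipschitz, so $\pi_a(G_a^c)\le2k^{-1/2}$.

\paragraph{The draw.}
The density of $X=(y,t)$ on $\{t\ge0\}$ is proportional to
\[
e^{-\norm y^2/2}\,e^{-t^2/2-kt}\;\P(\zeta\le h)^k\,,\qquad
h:=\frac{t\sqrt n}{\norm y}\,,\quad\zeta\sim\Nor(0,1)\,.
\]
The last factor lies in $[2^{-k},1]$, so $\P(t>1)\le(2/e)^k$. It is
nonincreasing in $\norm y$, so $\norm y^2$ is stochastically smaller than
$\chi_n^2$. Also $\norm y^2\ge\norm{\Phi X}^2\sim\chi_r^2$. Hence with high
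probability $\sqrt n/2\le\norm y\le2\sqrt n$ and $0\le h\le2$.

Given $X$, we can write $\sqrt n\,a_i=\xi_i\,y/\norm y+g_i$ with all $\xi_i,g_i$
independent. Here $g_i$ is standard Gaussian on $y^\perp$, and $\xi_i$ is a
standard normal variable conditioned on $\xi_i\le h$. We have $\E\xi_i^2\le1$,
and $\E\xi_i\le-e^{-2}/\sqrt{2\pi}<-0.053$ when $h\le2$. It follows that
$\E\norm s^2\le(k^2+kn)/n\le2k$. By Chebyshev's and Markov's inequalities, with
high probability
\begin{equation}
\inner{s,y}\le-\frac k{40}\,,\qquad\norm s\le k^{5/8}\,,\qquad
\norm y\le2\sqrt n\,,\qquad X\in G_a\,.\label{eq:draw}
\end{equation}
The conditional density of each $a_i$ is at most twice that of $\Nor(0,I/n)$, so
$\P(a\notin\mathcal A)\le2ke^{-n/2}=o(1)$.

\paragraph{What the queries reveal.}
Write the output as $Y=(y',t')$, with $y'=\lambda y+w$ and $w\perp y$. Let
$\hat w=w/\norm w$, or $\hat w=0$ if $w=0$.

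\begin{lem}\label{lem:bits}
$n\,\E\inner{s,\hat w}^2\le k+2N\log(k+1)$.
\end{lem}

\begin{proof}
Condition on $X$, on all $\xi_i$, and on the seed. Strengthen the oracle so that
it names the first of the $k$ hidden constraints that a query violates, or
reports that there is none. This answer determines the value of $V_a$. There are
at most $(k+1)^N$ transcripts $\tau$, and each confines $(g_1,\dots,g_k)$ to a
product $F_1\times\dots\times F_k$ of convex sets. Given $\tau$, the $g_i$ are
therefore independent, with covariances at most $I$.

Let $\bar g_i=\E[g_i\mid\tau]$, and let $\gamma$ be the standard Gaussian
measure on $y^\perp$. Jensen's inequality gives
\[
e^{\norm{\bar g_i}^2}\le\E\bigl[e^{\inner{\bar g_i,g_i}}\bigm|\tau\bigr]
\le e^{\norm{\bar g_i}^2/2}/\gamma(F_i)\,,
\]
so $\norm{\bar g_i}^2\le2\log(1/\gamma(F_i))$. For $i\ne j$, conditional
independence gives $\E\inner{\bar g_i,\bar g_j}=\E\inner{g_i,g_j}=0$. Since
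$\prod_i\gamma(F_i)$ is the probability of $\tau$,
\[
\E\Bigl\lVert\sum_i\bar g_i\Bigr\rVert^2=\sum_i\E\norm{\bar g_i}^2
\le2\,\E\log\frac1{\P(\tau)}\le2N\log(k+1)\,.
\]
Finally, $\hat w$ is determined by $\tau$, and
$\sqrt n\inner{s,\hat w}=\inner{\sum_ig_i,\hat w}$. Given $\tau$, this variable
has mean at most $\norm{\sum_i\bar g_i}$ in absolute value and variance at most
$k$.
\end{proof}

\paragraph{The output stays near the draw.}
By Lemma~\ref{lem:bits}, $|\inner{s,\hat w}|=o(k/\sqrt n)$ with high
probability. Suppose that this and \eqref{eq:draw} hold, and that $Y\in G_a$.
Since $X$ also lies in $G_a$,
\[
|\inner{s,y'-y}|\le2k^{7/8}=o(k)\,,\qquad
\bigl|\norm{y'}-\norm y\bigr|\le2k^{1/4}=o(\sqrt n)\,.
\]
In particular $\norm w\le3\sqrt n$, so $\inner{s,w}=o(k)$. Then
\[
(\lambda-1)\inner{s,y}=\inner{s,y'-y}-\inner{s,w}=o(k)\,,
\]
and \eqref{eq:draw} forces $\lambda=1+o(1)$. Consequently,
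\[
\dist^2(\Phi Y,\spn\{\Phi X\})\le\norm w^2
=\norm{y'}^2-\lambda^2\norm y^2=o(n)=o(r)\,.
\]
For small $c$, all hypotheses of Lemma~\ref{lem:main} hold with $m=1$. This
proves Theorem~\ref{thm:cone}.\qed

\begin{thebibliography}{BHSW20}
\small
\bibitem[BHSW20]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and
B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.} 22, 1976.

\bibitem[CDL+23]{CDL+23} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and
S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599,
2023.

\bibitem[CE19]{CE19} D.~Cordero-Erausquin. On matrix-valued log-concavity and
related Pr\'ekopa and Brascamp--Lieb inequalities. \emph{Adv. Math.} 351, 2019.

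\bibitem[DDL+26]{DDL+26} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov,
A.~Shestakov, N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free
convex optimization and convex-concave saddle-point problems.
arXiv:2610.00345, 2026.

\bibitem[DS01]{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory,
random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach
Spaces}, vol.~1, 2001.

\bibitem[FP17]{FP17} C.~Fox and A.~Parker. Accelerated Gibbs sampling of normal
distributions using matrix splittings and polynomials. \emph{Bernoulli} 23,
2017.

\bibitem[HMT11]{HMT11} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding
structure with randomness. \emph{SIAM Review} 53, 2011.

\bibitem[Ker26]{Ker26} P.~Kerger. Closing the oracle-complexity gap in
derivative-free convex optimization: a near-quadratic lower bound from exact
function values. arXiv:2607.13335, 2026.

\bibitem[KV25]{KV25} Y.~Kook and S.~S. Vempala. Sampling and integration of
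logconcave functions by algorithmic diffusion. \emph{STOC}, 2025.

\bibitem[KV26]{KV26} Y.~Kook and S.~S. Vempala. A unified complexity bound for
logconcave sampling. arXiv:2606.12694, 2026.

\bibitem[LPST26]{LPST26} Y.~P. Liu, R.~Peng, A.~Stepin, and C.~Tang.
Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

\bibitem[Mec19]{Mec19} E.~S. Meckes. \emph{The Random Matrix Theory of the
Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[OZ17]{OZ17} P.~Oswald and W.~Zhou. Random reordering in SOR-type
methods. \emph{Numer. Math.} 135, 2017.

\bibitem[RV08]{RV08} L.~Rademacher and S.~Vempala. Dispersion of mass and the
complexity of randomized geometric algorithms. \emph{Adv. Math.} 219, 2008.

\bibitem[Vem26]{Vem26} S.~S. Vempala. A nearly quadratic lower bound for linear
optimization over convex bodies in the membership oracle model.
arXiv:2609.30215, 2026.

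\bibitem[ZS26a]{ZS26a} H.~Zhou and T.~Suzuki. On complexity of Gaussian
sampling. arXiv:2610.20492, 2026.

\bibitem[ZS26b]{ZS26b} H.~Zhou and T.~Suzuki. Towards the query complexity of
sampling under strong log-concavity and log-Sobolev inequalities.
arXiv:2611.05813, 2026.

\bibitem[ZZQL26]{ZZQL26} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin. Near-optimal
lower bounds for randomized algorithms in exact value zeroth-order convex
optimization. arXiv:2607.16558, 2026.
\end{thebibliography}

\end{document}
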